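\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\I}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\D}{\mathcal{D}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\lC}{\mathsf{C}}
\newcommand{\lT}{\mathsf{T}}

\begin{document}

\title{An exact law for integrative conformal p-values:\\ calibration-conditional validity and the Benjamini--Hochberg procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integrative conformal p-values of Liang, Sesia and Sun use one set of calibration inliers twice: first to turn a score into a rank, and then to calibrate a re-weighted version of that rank. They are known to be valid on average over the calibration data. This paper strengthens that theorem to an exact, distribution-free bivariate law, which holds for every way of combining the rank with side information. It follows that the type-I error conditional on the calibration data is dominated in convex order by the Beta law of standard split-conformal inference. The bound is sharp and requires no stability, smoothness or monotonicity. We also answer the question of whether the Benjamini--Hochberg procedure is valid with these p-values. With i.i.d.\ inliers, its false discovery rate can exceed the nominal level, at every level, but never by a factor of more than $2.04$. A deterministic adjustment of order $\sqrt{\log n/n}$, for $n$ calibration points, restores exact control. The proofs rest on a counting identity for words with a marked letter.
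\end{abstract}

\section{Introduction}

\subsection{Out-of-distribution testing with labeled outliers}

A standard conformal p-value tests whether a new observation is an inlier by ranking its score among those of $n$ held-out inliers~\cite{vovk2005,bates2023}. When examples of outliers are also available, Liang, Sesia and Sun~\cite{liang2024} propose to divide this p-value by a second one, computed from the outliers, and to rank the resulting ratio among the analogous ratios of the same $n$ inliers. Their main result~\cite[Theorem~1]{liang2024} is that this {\em integrative} p-value $\hat u$ is marginally valid: for a new inlier $X$,
\begin{align} \label{eq:marginal}
  \P{\hat u(X) \le \alpha} \le \alpha, \qquad \alpha \in (0,1).
\end{align}

This probability averages over the calibration set $\D$. An analyst who screens many observations against a single calibration set experiences instead the conditional error rate
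\[
  G(\alpha) = \P{\hat u(X) \le \alpha \mid \D},
\]
and~\eqref{eq:marginal} bounds only its mean. Much more is known for standard conformal p-values. Their conditional error has a Beta distribution~\cite{vovk2012}, and the Benjamini--Hochberg procedure (BH)~\cite{bh1995} controls their false discovery rate (FDR)~\cite{bates2023}. For integrative p-values, both conditional validity and the validity of BH were left open in~\cite{liang2024}.

\subsection{What is the cost of using the calibration data twice?}

There are reasons to expect a cost. Integrative p-values are full conformal p-values, and these can satisfy~\eqref{eq:marginal} while $G(\alpha)$ is close to one with probability close to $\alpha$~\cite{bian2023}. Moreover, inserting a test point changes the ranks of all calibration points above it, which can reorder their ratios. There need not even be a common ordering of the sample space: we will see three kinds of inliers, each of which looks more outlying than the next, in a cycle.

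We show that at any fixed level there is no cost. Suppose the inliers are i.i.d.\ and their base scores have no ties, and let $k=\lfloor \alpha(n+1)\rfloor\ge1$. Then, for every nondecreasing convex function $\psi$,
\begin{align} \label{eq:preview}
  \E{\psi(G(\alpha))} \le \E{\psi(B_k)}, \qquad B_k \sim \mathrm{Beta}(k,n+1-k).
\end{align}
The choice $\psi(t)=t$ gives~\eqref{eq:marginal}. Standard conformal p-values attain equality for every $\psi$, so they are the worst case among all integrative p-values. One consequence is
\[
  \P{G(\alpha) \ge \alpha+\epsilon} \le e^{-2(n+2)\epsilon^2}.
\]
These statements hold whatever the weights, and also when the ratio is replaced by an arbitrary function of the features and the rank.

Inequality~\eqref{eq:preview} comes from an exact identity, Theorem~\ref{thm:law}, which is the main result of this paper. The same identity shows that BH at level $\alpha$ has FDR at most $2.04\,\alpha$, for any number of tests. We also prove that the factor cannot be replaced by one.

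\subsection{Outline of this paper}

Section~\ref{sec:law} recalls the construction, states the exact law, and derives conditional validity, with and without model selection. Section~\ref{sec:fdr} gives lower and upper bounds for the FDR of BH. Section~\ref{sec:discussion} describes what remains open. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Related work}

For standard conformal p-values, the Beta law is due to Vovk~\cite{vovk2012}, and Bates et al.~\cite{bates2023} construct adjustments that are conditionally valid at all levels at once. Under exchangeability, the number of false positives is beta-binomial~\cite{marques2023} and the p-values jointly follow a P\'olya urn~\cite{gazin2024}. The urn description and the validity of BH extend to scores fitted symmetrically on the pooled calibration and test data~\cite{gazin2024,marandon2024}. These results use one vector of calibration scores shared by all tests, which integrative p-values do not have. For general full conformal methods, conditional validity can fail~\cite{bian2023}, and it holds approximately under algorithmic stability~\cite{liangbarber}. Our bounds assume no stability and have no remainder term.

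For multiple testing, \cite{liang2024} replaces BH by conditional calibration~\cite{fithian2022}, which may prune the discoveries at random. Bai and Jin~\cite{bai2024} and Huo et al.~\cite{huo2025} extend this approach to much more general scores, and Lee, Popov and Ren~\cite{lee2025} develop an alternative based on e-values. The last paper also exhibits a violation by BH for a different family of full conformal p-values, and Lim~\cite{lim2026} studies violations for conformal p-values weighted for covariate shift. To our knowledge, the only finite-sample bounds previously available for BH with integrative p-values were generic ones. These are the harmonic factor of~\cite{by2001} and its sharp refinement under conditional independence by Li and Zhang~\cite{li2026}, both of which allow an inflation that grows without bound with the number of tests.

Our counting identity is in the spirit of the equidistribution theorems of Sparre Andersen~\cite{sparre1953}, although we have not found it in the literature. With one calibration point, \eqref{eq:preview} is a form of Landau's inequality for the scores of a tournament~\cite{landau1953}. Other classical tools are credited where they are used.

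\section{The law of integrative conformal p-values} \label{sec:law}

\subsection{Review of integrative conformal p-values} \label{sec:review}

We condition throughout on the training inliers and on all labeled outliers. These determine a measurable {\em base score} $s:\mathcal X\to\mathbb R$ and a measurable {\em combination function} $\phi:\mathcal X\times[n+1]\to\mathbb R$, where $[n]=\{1,\dots,n\}$. Let $\D=(X_1,\dots,X_n)$ be the calibration inliers. For a test point $x$, define
\[
  \rho(x) = 1+\sum_{i=1}^n \I{s(X_i)<s(x)}, \qquad
  \rho_i(x) = \rho(X_i)+\I{s(x)<s(X_i)}.
\]
These are the ranks of $s(x)$ and $s(X_i)$ after $x$ has been added to $\D$. The integrative p-value is
\begin{align} \label{eq:pvalue}
  \hat u(x) = \frac{1+\sum_{i=1}^n \I{\phi(X_i,\rho_i(x)) \le \phi(x,\rho(x))}}{n+1}.
\end{align}
The choice $\phi(x,\rho)=\rho$ gives the standard conformal p-value. When base scores are distinct, Algorithm~1 of~\cite{liang2024} is the case
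\begin{align} \label{eq:ratio}
  \phi(x,\rho)=\rho/\hat u_1(x),
\end{align}
where $\hat u_1(x)\in(0,1]$ is the conformal p-value of $x$ relative to held-out labeled outliers. We place no restriction on $\phi$.

Formula~\eqref{eq:pvalue} treats ties in $\phi$ conservatively. To state exact results we break them using $s$. Let $\kappa(x,\rho)=(\phi(x,\rho),s(x))$, write $\kappa(x)=\kappa(x,\rho(x))$, and let $\prec$ be the strict lexicographic order. Define
\[
  N(x) = 1+\sum_{i=1}^n \I{\kappa(X_i,\rho_i(x)) \prec \kappa(x)}.
\]
Then $\hat u(x)\ge N(x)/(n+1)$, with equality if there are no ties in $\phi$.

We use two assumptions on the inliers.

\begin{assumption} \label{as:exch}
The calibration points $X_1,\dots,X_n$ and the test points $X_{n+1},\dots,X_{n+m}$ are exchangeable, and their base scores are almost surely distinct.
\end{assumption}

\begin{assumption} \label{as:iid}
The calibration points and the test inliers are i.i.d.\ from a distribution $P$ under which $s$ has no atoms. They are jointly independent of the test outliers, if there are any.
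\end{assumption}

The proofs use $s$ only through the order it induces. Ties in the base score can therefore be removed by attaching an independent uniform tie-breaker to each observation.

\subsection{An exact distribution-free law}

A test point has two natural ranks. The first is $N$, its rank relative to the calibration set. The second is its rank among the test points,
\[
  Q_j = 1+\sum_{l=1}^m \I{\kappa(X_{n+l}) \prec \kappa(X_{n+j})}, \qquad j\in[m].
\]
Under Assumption~\ref{as:iid}, with $X$ and $X'$ denoting new independent inliers, the population version of this rank is
\[
  U = \P{\kappa(X') \prec \kappa(X) \mid \D, X}.
\]
Thus $U$ is the p-value that an analyst who knew $P$ would assign to the statistic $\kappa(X)$.

For standard conformal p-values, $N$ is a nondecreasing function of $U$ given $\D$. This is false in general, since every test point rearranges the calibration scores in its own way. Nevertheless, the joint law of the two ranks is unaffected.

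\begin{theorem} \label{thm:law}
Let $s$ and $\phi$ be arbitrary.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:exch}, for all $0\le a\le n$ and $0\le b\le m-1$,
\begin{align} \label{eq:law}
  \P{N(X_{n+1})=a+1,\ Q_1=b+1} = \binom na\binom{m-1}b \int_0^1 u^{a+b}(1-u)^{n+m-1-a-b}\,du .
\end{align}
\item[(b)] Under Assumption~\ref{as:iid}, $U$ is uniform on $[0,1]$ and independent of $\D$, and
\[
  N(X)-1 \mid U \ \sim\ \mathrm{Binomial}(n,U).
\]
\end{enumerate}
\end{theorem}

For $m=1$, part (a) says that $N$ is uniform on $[n+1]$, which gives~\eqref{eq:marginal}. For $m\ge2$ the usual symmetry argument is unavailable, because the statistics $\kappa$ treat the calibration points and the other test points differently. The proof instead counts the ways of dividing a fixed pooled sample into calibration and test points. For this reason, part (a) also holds if $s$ and $\phi$ are fitted symmetrically on all $n+m$ points, as in the variant of the integrative method proposed in~\cite{huo2025}.

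\subsection{Calibration-conditional validity}

Let
\[
  V_k=\sum_{j=1}^m \I{N(X_{n+j})\le k}, \qquad G_k=\P{N(X)\le k\mid\D},
\]
so that $G(\alpha)\le G_{\lfloor\alpha(n+1)\rfloor}$. Recall that $B_k\sim\mathrm{Beta}(k,n+1-k)$, and let $V_k^*$ be $\mathrm{Binomial}(m,B_k)$ given $B_k$.

\begin{theorem} \label{thm:convex}
Let $k\in[n]$ and let $\psi:\mathbb R\to\mathbb R$ be convex.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:exch}, $\E{\psi(V_k)}\le\E{\psi(V_k^*)}$.
\item[(b)] Under Assumption~\ref{as:iid}, $\E{\psi(G_k)}\le\E{\psi(B_k)}$.
\end{enumerate}
Both bounds are equalities when $\phi(x,\rho)=\rho$.
\end{theorem}

The convex order cannot be replaced by equality in law, or by the usual stochastic order, even for the ratio~\eqref{eq:ratio}. Take $n=1$, let $s(X)$ be uniform on $(0,1)$, and let $\hat u_1$ equal $1/6$, $1/4$ and $2/5$ on the three successive thirds of this interval. In a sample of two points, the first third has a smaller ratio than the second ($6<8$), the second than the third ($4<5$), and the third than the first ($5<6$). Hence $G_1$ is uniform on $(1/3,2/3)$, whereas $B_1$ is uniform on $(0,1)$.

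Theorem~\ref{thm:convex} does give tail bounds close to those of the Beta law. It also shows that adjustments of the type introduced in~\cite{bates2023} can be used with integrative p-values.

\begin{corollary} \label{cor:tails}
Under Assumption~\ref{as:iid}, the following hold.
\begin{enumerate}
\item[(a)] For $\alpha\in(0,1)$ and $\epsilon>0$, $\P{G(\alpha)\ge\alpha+\epsilon}\le e^{-2(n+2)\epsilon^2}$.
\item[(b)] For $k\in[n]$ and $t\in(0,1)$, $\P{G_k\ge t}\le e\cdot\P{B_k\ge t}$.
\item[(c)] Let $0<b_1\le\dots\le b_{n+1}=1$ satisfy $e\sum_{k=1}^n\P{B_k\ge b_k}\le\delta$. With probability at least $1-\delta$,
\[
  \P{b_{(n+1)\hat u(X)}\le t\mid\D}\le t \quad\text{for all } t\in[0,1].
\]
\end{enumerate}
\end{corollary}

\subsection{Model selection} \label{sec:selection}

Suppose $M$ pairs $(s^h,\phi^h)$ are available, with p-values $\hat u^h$, and an index $\hat h(\D,x)\in[M]$ is chosen by a rule that is symmetric in its $n+1$ arguments. As observed in~\cite[Theorem~2]{liang2024}, the selected p-value is marginally valid.

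Symmetry alone does not give conditional validity. Here is an example with $M=2$, modeled on the construction of~\cite{bian2023}. Let $P$ be uniform on $[0,2)$ and let $n$ be even. Use standard conformal p-values with $s^1(x)=x$ and $s^2(x)=(x+1)\bmod 2$, and select the index $h$ for which $[h-1,h)$ contains an odd number of the $n+1$ points. With probability $1/2$, both intervals contain an even number of calibration points. Every test point then selects the model that ranks its own interval first, and $G(\alpha)$ is close to $2\alpha$ for $\alpha<1/2$ and large $n$.

A small safeguard removes this problem. Let $h_0$ be any index chosen from $\D$ alone, for instance by running the same rule without the test point, and set
\begin{align} \label{eq:sel}
  \hat u^{\mathrm{sel}}(x)=\max\big\{\hat u^{\hat h(\D,x)}(x),\ \hat u^{h_0}(x)\big\}.
\end{align}
With that choice of $h_0$, the p-value changes only when the test point alters the selected model.

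\begin{proposition} \label{prop:selection}
Suppose Assumption~\ref{as:iid} holds for each $s^h$. Then $\hat u^{\mathrm{sel}}$ satisfies~\eqref{eq:marginal}. Further, for each $\alpha,\delta\in(0,1)$, with probability at least $1-\delta$,
\[
  \P{\hat u^{\mathrm{sel}}(X)\le\alpha\mid\D}\le\alpha+\sqrt{\frac{\log(M/\delta)}{2(n+2)}} .
\]
\end{proposition}

\section{FDR control without conditional calibration} \label{sec:fdr}

Consider now $m$ test points, of which $m_0$ are inliers. Given numbers $p_1,\dots,p_m$, BH at level $\alpha$ finds the largest $R\ge0$ such that at least $R$ of them are at most $\alpha R/m$, and rejects the corresponding hypotheses. The FDR is the expected fraction of inliers among the rejections, with $0/0=0$.

\subsection{BH is not exactly valid}

Standard conformal p-values are positively regression dependent on the nulls (PRDS)~\cite{bates2023}, which implies $\FDR\le\alpha m_0/m$~\cite{by2001}. The next result shows that integrative p-values need not be PRDS.

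\begin{theorem} \label{thm:lower}
Fix any $\alpha\in(0,1)$, and apply BH at level $\alpha$ to the p-values~\eqref{eq:pvalue}.
\begin{enumerate}
\item[(a)] There is an example satisfying Assumption~\ref{as:iid}, with the ratio~\eqref{eq:ratio} and a single test outlier, in which $\FDR>\alpha$.
\item[(b)] With general combination functions, there is a sequence of examples satisfying Assumption~\ref{as:iid} along which $\FDR/(\alpha m_0/m)\to1+1/e$.
\end{enumerate}
\end{theorem}

The excess that we establish in part (a) is numerically very small. Its role is to rule out exact control for the original algorithm.

\subsection{A universal bound on the FDR}

For $\theta\in(0,1)$ let $\lambda_\theta=-\theta^{-1}\log(1-\theta)>1$, and for $d\ge0$ define
\begin{align} \label{eq:gamma}
  \gamma(d)=\inf_{0<\theta<1}\Big\{\lambda_\theta+e^{-(\lambda_\theta-1)d}\log(1/\theta)\Big\}.
\end{align}

\begin{theorem} \label{thm:upper}
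Under Assumption~\ref{as:iid}, the following hold for all $s$, $\phi$, $n$, $m$ and $\alpha$, and for any joint distribution of the test outliers.
\begin{enumerate}
\item[(a)] For any $d\ge0$, BH at level $\alpha$ applied to $p_j=\hat u(X_{n+j})+d/(n+1)$ has $\FDR\le\gamma(d)\,\alpha m_0/m$. Moreover,
\[
  \gamma(0)<2.04, \qquad \gamma(d)\le1+\frac{3\log d}{d}\quad\text{for } d\ge3.
\]
\item[(b)] Let $k_0=\alpha(n+1)/m$. BH at level $\alpha$ applied to the unadjusted p-values has
\[
  \FDR\le\frac{\alpha m_0}{m}\,\inf_{d\ge0}\Big(1+\frac d{k_0}\Big)\gamma(d).
\]
The infimum is always below $2.04$, and it is $1+O(\sqrt{\log k_0/k_0})$ as $k_0\to\infty$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:lower}(b), this places the worst-case inflation factor over all combination functions between $1.36$ and $2.04$. For comparison, the harmonic factor of~\cite{by2001} is about $7.5$ for $m=1000$.

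By part (a), BH applied to $\gamma(d)\{\hat u+d/(n+1)\}$ has FDR at most $\alpha m_0/m$. This is the bound obtained by conditional calibration in~\cite[Theorem~4]{liang2024}, here without randomization or auxiliary p-values. With $d=\sqrt{n\log n}$, the adjustment changes each p-value by $O(\sqrt{\log n/n})$, uniformly in $m$. The proof also covers the selected p-values~\eqref{eq:sel}: in part (a), the factor $\gamma(d)$ can then be replaced by $1+3\log(Md)/d$, for $d\ge3$.

\section{Discussion} \label{sec:discussion}

A conformal rank can be combined with side information in any way, and calibrated again on the same data, without making the conditional type-I error more variable. Multiple testing is more delicate, because BH chooses its threshold using the calibration data, but the resulting inflation is bounded by a small absolute constant.

Several questions remain. First, we have not determined the optimal constant in Theorem~\ref{thm:upper}, which for the ratio~\eqref{eq:ratio} may be much closer to one. Second, that theorem uses independent inliers, whereas conditional calibration needs only exchangeability, and we do not claim that our adjustment is always more powerful. Third, Corollary~\ref{cor:tails}(c) uses a union bound over levels, and a comparison of the whole vector $(G_1,\dots,G_n)$ with uniform order statistics might give narrower bands. Finally, our conditional guarantees do not cover model selection without the safeguard~\eqref{eq:sel}, nor the transductive cross-validation+ method of~\cite{liang2024}, in which the base score is refitted with each test point.

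\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}

\section{Mathematical proofs} \label{app:proofs}

\subsection{The exact law}

Fix $L\ge1$. A {\em cell} is a pair of integers $(t,\rho)$ with $1\le\rho\le t\le L$. A {\em plain word} is a sequence of $L$ letters from $\{\lC,\lT\}$. A {\em marked word} is a sequence of $L$ letters from $\{\lC,\lT,\star\}$ with exactly one $\star$. The letters will stand for calibration points, other test points, and the test point of interest.

The {\em state} $\rho_t$ at position $t$ is one plus the number of letters $\lC$ strictly to its left. The letter at position $t$ {\em occupies} the cell $(t,\rho_t)$, with one exception: a letter $\lC$ to the right of $\star$ occupies $(t,\rho_t+1)$.

\begin{lemma} \label{lem:count}
Fix any total order on the cells, and nonnegative integers $a,b,a',b'$ with sum $L-1$. In a marked word, call a letter $\lC$ or $\lT$ {\em low} if its cell precedes the cell of $\star$ in this order, and {\em high} otherwise. The number of marked words with $a$ low and $a'$ high letters $\lC$, and with $b$ low and $b'$ high letters $\lT$, is
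\[
  \binom{a+b}{a}\binom{a'+b'}{a'}.
\]
\end{lemma}

\begin{proof}
Let $x_0,x_1,y_0,y_1$ be indeterminates, and put $\Delta_x=x_1-x_0$ and $\Delta_y=y_1-y_0$. Given a set $S$ of cells, define
\[
  x(t,\rho)=x_0+\Delta_x\I{(t,\rho)\in S}, \qquad y(t,\rho)=y_0+\Delta_y\I{(t,\rho)\in S}.
\]
The weight of a word is the product of $x(\cdot)$ over the cells occupied by its letters $\lC$ and of $y(\cdot)$ over the cells occupied by its letters $\lT$. Let $F(S)$ be the total weight of the plain words. Let $H(S,\xi)$ be the total weight of the marked words whose $\star$ occupies the cell $\xi$.

\textbf{Step 1: an identity for suffixes.} Fix $S$. Set $f_{L+1}=g_{L+1}=1$, and for $t\le L$ define
\begin{align*}
  f_t(\rho)&=x(t,\rho)\,f_{t+1}(\rho+1)+y(t,\rho)\,f_{t+1}(\rho), && 1\le\rho\le t,\\
  g_t(\rho)&=x(t,\rho+1)\,g_{t+1}(\rho+1)+y(t,\rho)\,g_{t+1}(\rho), && 1\le\rho<t.
\end{align*}
Thus $f_t(\rho)$ is the total weight of all ways to fill positions $t,\dots,L$ of a plain word starting from state $\rho$. Likewise, $g_t(\rho)$ is the total for a marked word whose $\star$ lies to the left of $t$. We claim that
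\begin{align} \label{eq:suffix}
  \Delta_x f_t(\rho+1)+\Delta_y f_t(\rho)=(\Delta_x+\Delta_y)\,g_t(\rho), \qquad 1\le\rho<t\le L+1.
\end{align}
This is clear for $t=L+1$. Suppose it holds for $t+1$, and abbreviate $f=f_{t+1}$, $x=x(t,\rho)$, $x'=x(t,\rho+1)$, $y=y(t,\rho)$ and $y'=y(t,\rho+1)$. The left side of~\eqref{eq:suffix} is
\[
  \Delta_x x' f(\rho+2)+(\Delta_x y'+\Delta_y x)\,f(\rho+1)+\Delta_y y\,f(\rho).
\]
By the induction hypothesis at $\rho+1$ and $\rho$, the right side is
\[
  \Delta_x x' f(\rho+2)+(\Delta_y x'+\Delta_x y)\,f(\rho+1)+\Delta_y y\,f(\rho).
\]
These agree because
\[
  \Delta_x(y'-y)=\Delta_x\Delta_y\big(\I{(t,\rho+1)\in S}-\I{(t,\rho)\in S}\big)=\Delta_y(x'-x).
\]

\textbf{Step 2: adding one cell.} Let $\xi=(t,\rho)\notin S$. Let $\Pi$ be the total weight of all ways to fill positions $1,\dots,t-1$ with letters $\lC$ and $\lT$, using exactly $\rho-1$ letters $\lC$. Then $H(S,\xi)=\Pi\,g_{t+1}(\rho)$.

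Adding $\xi$ to $S$ affects only the plain words that occupy $\xi$, and only their factor at position $t$. That factor increases by $\Delta_x$ if the letter is $\lC$, and by $\Delta_y$ if it is $\lT$. By~\eqref{eq:suffix},
\begin{align} \label{eq:increment}
  F(S\cup\{\xi\})-F(S)=\Pi\,\big[\Delta_x f_{t+1}(\rho+1)+\Delta_y f_{t+1}(\rho)\big]=(\Delta_x+\Delta_y)\,H(S,\xi).
\end{align}

\textbf{Step 3: summing over cells.} Apply~\eqref{eq:increment} with $S=S_\xi$, the set of cells preceding $\xi$, and sum over $\xi$. The left side telescopes to $(x_1+y_1)^L-(x_0+y_0)^L$. Dividing by $\Delta_x+\Delta_y=(x_1+y_1)-(x_0+y_0)$ gives
\[
  \sum_\xi H(S_\xi,\xi)=\sum_{j=0}^{L-1}(x_1+y_1)^j(x_0+y_0)^{L-1-j}.
\]
Each marked word contributes exactly once to the left side. Its contribution is $x_1^a y_1^b x_0^{a'}y_0^{b'}$, where $a,b,a',b'$ are its four counts. Comparing coefficients proves the lemma.
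\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(a) Let $L=n+m$. Condition on the unordered pooled sample, and list it as $z_1,\dots,z_L$ in increasing order of $s$. Write $\lC$ at position $t$ if $z_t$ is a calibration point, $\star$ if it is $X_{n+1}$, and $\lT$ otherwise. By exchangeability, the result is uniform over the $L!/(n!\,(m-1)!)$ marked words with $n$ letters $\lC$.

Order the cells $(t,\rho)$ lexicographically by $(\phi(z_t,\rho),t,\rho)$. For $\rho>n+1$ we set $\phi(z_t,\rho)=0$; such cells are not occupied by the words under consideration. A test point $z_t$ has $\rho(z_t)$ equal to the state at position $t$. A calibration point $X_i=z_t$ has $\rho_i(X_{n+1})$ equal to that state if it lies to the left of $\star$, and to the state plus one otherwise. Hence $N(X_{n+1})-1$ is the number of low letters $\lC$, and $Q_1-1$ is the number of low letters $\lT$. By Lemma~\ref{lem:count}, the probability in~\eqref{eq:law} is
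\[
  \frac{n!\,(m-1)!}{L!}\binom{a+b}{a}\binom{L-1-a-b}{n-a}
  =\binom na\binom{m-1}b\frac{(a+b)!\,(L-1-a-b)!}{L!}.
\]
The last fraction is the Beta integral in~\eqref{eq:law}.

(b) Let $X=X_{n+1},X_{n+2},\dots$ be i.i.d.\ inliers. Given $\D$, the values $\kappa(X_{n+j})$ are i.i.d.\ and almost surely distinct. For every $m\ge1$,
\[
  \P{Q_1=m\mid\D,X}=U^{m-1}, \qquad\text{so}\qquad \E{U^{m-1}\mid\D}=1/m.
\]
A finite measure on $[0,1]$ is determined by its moments, so $U$ is uniform given $\D$. Next, part (a) with $b=m-1$ gives
\[
  \E{\I{N(X)=a+1}\,U^{m-1}}=\int_0^1u^{m-1}\binom na u^a(1-u)^{n-a}\,du, \qquad m\ge1.
\]
By the same uniqueness property, $\P{N(X)=a+1,\ U\in du}=\binom na u^a(1-u)^{n-a}\,du$.
\end{proof}

\subsection{Calibration-conditional validity}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(a) The ranks $Q_1,\dots,Q_m$ are a permutation of $[m]$. Therefore, for every integer $v\ge0$,
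\[
  (V_k-v)_+\le\sum_{j=1}^m\I{N(X_{n+j})\le k,\ Q_j>v},
\]
with equality if $v=0$. By Theorem~\ref{thm:law}(a), the expectation of the right side depends only on $n,m,k,v$.

We evaluate it for $\phi(x,\rho)=\rho$. In that case $N(X_{n+j})$ is nondecreasing in $Q_j$, so the display is an equality. Also, $V_k$ then depends only on the ranks of the base scores, and taking these scores to be i.i.d.\ uniform shows that $V_k$ has the law of $V_k^*$. Hence, for any $\phi$,
\[
  \E{(V_k-v)_+}\le\E{(V_k^*-v)_+}, \qquad \E{V_k}=\E{V_k^*}.
\]
A convex function on $\{0,\dots,m\}$ is an affine function plus a nonnegative combination of the functions $(\cdot-v)_+$, so the claim follows.

(b) Since $U$ is uniform given $\D$, for every $t\in[0,1]$ we have
\[
  (G_k-t)_+\le\P{N(X)\le k,\ U>t\mid\D},
\]
with equality if $t=0$. By Theorem~\ref{thm:law}(b), the expectation of the right side is
\[
  \int_t^1\P{\mathrm{Binomial}(n,u)\le k-1}du=\int_t^1\P{B_k>u}du=\E{(B_k-t)_+}.
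\]
Thus $G_k$ and $B_k$ have equal means and $\E{(G_k-t)_+}\le\E{(B_k-t)_+}$ for all $t$, which is equivalent to the convex order. If $\phi(x,\rho)=\rho$, then $G_k$ is the $k$-th smallest of $n$ independent uniform variables, which has the law of $B_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tails}]
(a) Let $k=\lfloor\alpha(n+1)\rfloor\le n$. If $k=0$ then $G(\alpha)=0$. Otherwise, we use the result of Marchal and Arbel~\cite{marchal2017} that $\mathrm{Beta}(a,b)$ is sub-Gaussian with variance proxy $1/(4(a+b+1))$. Since $\E{B_k}\le\alpha$, Theorem~\ref{thm:convex}(b) gives, for $z>0$,
\[
  \E{e^{z(G(\alpha)-\alpha)}}\le\E{e^{z(B_k-\E{B_k})}}\le e^{z^2/(8(n+2))}.
\]
Apply Markov's inequality with $z=4(n+2)\epsilon$.

(b) This step is a classical argument of Kemperman; see~\cite{shorack1986}. The density of $B_k$ is log-concave, hence so is $\bar F(u)=\P{B_k>u}$. With $h=-\bar F'(t)/\bar F(t)>0$, it follows that $\bar F(u)\le\bar F(t)e^{-h(u-t)}$ for all real $u$. By Markov's inequality and Theorem~\ref{thm:convex}(b),
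\[
  \P{G_k\ge t}\le h\,\E{(B_k-t+1/h)_+}=h\int_{t-1/h}^\infty\bar F(u)\,du\le e\,\bar F(t).
\]

(c) By part (b) and a union bound, with probability at least $1-\delta$ we have $G_k\le b_k$ for all $k\in[n+1]$. On this event, fix $t$ and let $k$ be the largest index with $b_k\le t$. The conditional probability in question is at most $G_k\le b_k\le t$, and it is zero if there is no such index.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
Given the unordered set $\{X_1,\dots,X_n,X\}$, the index $\hat h$ is fixed, and the corresponding rank $N$ is uniform on $[n+1]$. The first term of~\eqref{eq:sel} therefore satisfies~\eqref{eq:marginal}, and so does the maximum. Since $h_0$ is a function of $\D$,
\[
  \P{\hat u^{\mathrm{sel}}(X)\le\alpha\mid\D}\le\max_{h\in[M]}\P{\hat u^h(X)\le\alpha\mid\D}.
\]
Now apply Corollary~\ref{cor:tails}(a) and a union bound over $h$.
\end{proof}

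\subsection{The false discovery rate}

Let $R_j\ge1$ be the number of BH rejections when $p_j$ is replaced by zero. We use the standard leave-one-out formula (see, e.g.,~\cite{ferreira2006})
\begin{align} \label{eq:loo}
  \FDR=\sum_{j\ \text{inlier}}\E{\frac{\I{p_j\le\alpha R_j/m}}{R_j}}.
\end{align}
It holds because $j$ is rejected if and only if $p_j\le\alpha R_j/m$, and in that case there are exactly $R_j$ rejections.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts $P$ is uniform on $(0,1)$ and $s(x)=x$. We take $n$ large, and put $\nu=n+1$ and $m=\lfloor\alpha\nu\rfloor\le n$. There will be no ties in $\phi$, so $\hat u=N/\nu$. For $k\in[m]$ we have $k\le k\alpha\nu/m<k+1$, and therefore
\begin{align} \label{eq:grid}
  \hat u(x)\le\alpha k/m \iff N(x)\le k.
\end{align}

\textbf{Part (a), Step 1: construction.} Let $\eta=e^{-6}(1-\alpha)/4$, $K=n+2$ and $x^\circ=(1+\eta)/\nu$. Define
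\[
  I_1=(x^\circ,\,x^\circ+1/\nu),\qquad I_2=(\eta/\nu,\,x^\circ),\qquad I_3=(0,\,\eta/\nu],\qquad I_4=[x^\circ+1/\nu,\,1).
\]
Let $\hat u_1$ equal $1$, $K^{-1}$, $K^{-3}$ and $K^{-4}$ on $I_1$, $I_2$, $I_3$ and $I_4$, respectively, and let $\hat u_1(x^\circ)=\frac52K^{-3}$. These values are multiples of $1/(2K^4)$ in $(0,1]$. They are therefore conformal p-values for a suitable score and $2K^4-1$ held-out outliers. The test set consists of $m-1$ inliers, including $X_{n+1}$, and the outlier $x^\circ$.

Ranks lie in $[1,K)$, so the ratios~\eqref{eq:ratio} on $I_1,\dots,I_4$ lie in $[1,K)$, $[K,K^2)$, $[K^3,K^4)$ and $[K^4,\infty)$. Consequently, inliers are always compared in one fixed order: first by the index of their interval, and then by $s$.

The ratio of $x^\circ$ lies in $(K^2,K^4)$. Suppose the calibration set has $a'$, $b'$ and $c'\le1$ points in $I_1$, $I_2$ and $I_3$. If $c'=1$, the point in $I_3$ has ratio $K^3$, while $x^\circ$ has ratio $\frac25(2+b')K^3$. Hence
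\begin{align} \label{eq:outlier}
  N(x^\circ)=1+a'+b'+\I{c'=1,\ b'\ge1}.
\end{align}

\textbf{Step 2: conditioning.} List $X_1,\dots,X_{n+1}$ in the fixed order as $z_1,\dots,z_\nu$, and let $a,b,c$ be their counts in $I_1,I_2,I_3$. Condition on this list and on the other test points. Then $X_{n+1}=z_i$ with probability $1/\nu$, and in that case $N(X_{n+1})=i$.

Call $k\in[m]$ {\em feasible for} $i$ if, when $X_{n+1}=z_i$, at least $k-1$ of the other test points have $N\le k$. Let $R^{(i)}$ be the largest such $k$. By~\eqref{eq:loo}, \eqref{eq:grid} and symmetry among the test inliers,
\[
  \FDR=\frac{m-1}{\nu}\,\E{\Xi}, \qquad \Xi=\sum_{i=1}^\nu\frac{\I{i\le R^{(i)}}}{R^{(i)}}.
\]

\textbf{Step 3: $\Xi\ge1$ whenever $c\le1$.} Let $i\le k\le m$. The $k$-th calibration point in the fixed order is then $z_{k+1}$. So the number of other test inliers with $N\le k$ is the number $T_k$ of them that precede $z_{k+1}$, which does not depend on $i$.

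Put $\ell=a+b+\I{c=1,\ b\ge1}$. By~\eqref{eq:outlier}, when $X_{n+1}=z_i$ we have $N(x^\circ)=1+\ell-\I{i\le\ell}$, with one exception: if $b=c=1$ and $i=a+1$, then $N(x^\circ)=a+1=\ell-1$. Thus, for $i\le k$, the inequality $N(x^\circ)\le k$ holds if and only if either $k\ge\ell$, or $b=c=1$ and $i=k=a+1$.

Let $k^*$ be the largest $k\in[m]$ such that
\begin{align} \label{eq:feasible}
  T_k+\I{k\ge\ell}\ge k-1.
\end{align}
The values $k\ge i$ that are feasible for $i$ are those satisfying~\eqref{eq:feasible}, and possibly $k=i$. It follows that $R^{(i)}=k^*$ for every $i\le k^*$, and so $\Xi\ge1$.

\textbf{Step 4: an event on which $\Xi\ge3/2$.} Let $E$ be the event that $a=b=c=1$ and $T_k\le\max(k-3,0)$ for all $k\in[m]$. On $E$ we have $\ell=3$, and~\eqref{eq:feasible} fails for every $k\ge2$. Hence $R^{(1)}=1$. The exception in Step~3 makes $k=2$ feasible for $i=2$, so $R^{(2)}=2$ and $\Xi\ge3/2$.

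The event $E$ occurs if the following three things happen:
\begin{itemize}
\item $a=b=c=1$;
\item the other $m-2$ test inliers all lie in $I_4$;
\item reading $I_4$ from left to right, the count of its $\nu-3$ points $z_i$ stays strictly ahead of the count of these test inliers.
\end{itemize}
Given the first two, the third has probability $(\nu-m-1)/(\nu+m-5)$ by Bertrand's ballot theorem. Therefore
\[
  \liminf_{n\to\infty}\P{E}\ge\eta e^{-(2+\eta)}\cdot e^{-\alpha(2+\eta)}\cdot\frac{1-\alpha}{1+\alpha}\ge\frac{\eta e^{-6}(1-\alpha)}2=2\eta^2.
\]
On the other hand, $\P{c\ge2}\le\binom\nu2(\eta/\nu)^2\le\eta^2/2$. Since $\E{\Xi}\ge1-\P{c\ge2}+\P{E}/2$ and $(m-1)/\nu\to\alpha$, we obtain
\[
  \liminf_{n\to\infty}\FDR\ge\alpha(1+\eta^2/2)>\alpha.
\]

\textbf{Part (b).} Take one test inlier and $m-1$ outliers equal to $x^\circ=1/\nu$. Let $\phi(x,\rho)=\rho$ for $x\ne x^\circ$, and let $\phi(x^\circ,\rho)=(n+2)\I{\rho=1}$. Write $X_{(k)}$ for the calibration order statistics. If $X_{(1)}>1/\nu$, all outliers have p-value $1$, and $R_1=1$. Otherwise they almost surely have $N=1$, and $R_1=m$. By~\eqref{eq:loo} and~\eqref{eq:grid},
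\[
  \nu\cdot\FDR=\E{\nu X_{(1)}\I{\nu X_{(1)}>1}}+\E{\frac{\nu X_{(m)}}m\,\I{\nu X_{(1)}\le1}}.
\]
Here $\nu X_{(1)}$ has bounded second moments and converges in law to a standard exponential variable, while $\nu X_{(m)}/m\to1$ in $L^2$. The right side thus tends to $2/e+(1-1/e)=1+1/e$. Finally, $\nu\cdot\alpha m_0/m\to1$.
\end{proof}

The upper bound rests on a maximal inequality. Its proof uses two classical results.
\begin{itemize}
\item Hoeffding~\cite[Theorem~4]{hoeffding1956}: if $Y$ is a sum of $J$ independent Bernoulli variables with $\E{Y}=\mu$, and $c$ is an integer with $0\le c\le\mu-1$, then $\P{Y\le c}\le\P{\mathrm{Binomial}(J,\mu/J)\le c}$. Appending summands equal to zero and letting $J\to\infty$ gives $\P{Y\le c}\le\P{\mathrm{Poisson}(\mu)\le c}$.
\item Sparre Andersen's formula~\cite[Section~XII.7]{feller1971}: for a random walk $S_k$ started at zero, $\sum_{k\ge1}k^{-1}\P{S_k>0}=-\log\P{S_k\le0\text{ for all }k\ge1}$.
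\end{itemize}

\begin{lemma} \label{lem:max}
Under Assumption~\ref{as:iid}, for $d\ge0$ let $\Lambda_d=\max_{k\in[n+1]}(n+1)G_k/(k+d)$. For every $\theta\in(0,1)$,
\[
  \E{(\Lambda_d-\lambda_\theta)_+}\le e^{-(\lambda_\theta-1)d}\log(1/\theta).
\]
In particular, $\E{\Lambda_d}\le\gamma(d)$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_\theta$, $\beta_k=\lambda(k+d)$, $N=N(X)$ and $W=(n+1)U$. Since $U$ is uniform given $\D$,
\[
  (n+1)G_k\le\beta_k+(n+1)\,\P{N\le k,\ W>\beta_k\mid\D}.
\]
Also, $\I{N\le k,\ W>\beta_k}/(k+d)\le\I{W>\beta_N}/(N+d)$, and the right side does not involve $k$. Hence
\[
  (\Lambda_d-\lambda)_+\le(n+1)\,\E{\frac{\I{W>\beta_N}}{N+d}\ \Big|\ \D}.
\]
By Theorem~\ref{thm:law}(b), $N$ is uniform on $[n+1]$, so
\begin{align} \label{eq:maxsum}
  \E{(\Lambda_d-\lambda)_+}\le\sum_{k=1}^{n+1}\frac{\P{W>\beta_k\mid N=k}}{k}.
\end{align}

The same theorem shows that $U$ is $\mathrm{Beta}(k,n+2-k)$ given $N=k$. Let $\Gamma_k$ be the sum of the first $k$ terms of a sequence of independent standard exponential variables. If $\beta_k<n+1$, then Hoeffding's result applies because $k-1\le\beta_k-1$, and it gives
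\[
  \P{W>\beta_k\mid N=k}=\P{\mathrm{Binomial}\Big(n+1,\frac{\beta_k}{n+1}\Big)\le k-1}\le\P{\mathrm{Poisson}(\beta_k)\le k-1}=\P{\Gamma_k>\beta_k}.
\]
If $\beta_k\ge n+1$, the left side is zero. For $x\ge\lambda k$ and $y\ge0$, the ratio of the densities of $\Gamma_k$ at $x+y$ and at $x$ is $(1+y/x)^{k-1}e^{-y}\le e^{-y(1-1/\lambda)}$. Taking $y=\lambda d$ and integrating over $x$,
\[
  \P{\Gamma_k>\beta_k}\le e^{-(\lambda-1)d}\,\P{S_k>0}, \qquad S_k=\Gamma_k-\lambda k.
\]

Let $\tau$ be the first $k$ with $S_k>0$. By~\eqref{eq:maxsum} and Sparre Andersen's formula, it remains to prove $\P{\tau=\infty}\ge\theta$. As $e^{-\lambda\theta}=1-\theta$, the process $e^{\theta S_k}$ is a nonnegative martingale with mean one. By lack of memory, $S_\tau$ is standard exponential given $\tau<\infty$. Optional stopping gives
\[
  1\ge\E{e^{\theta S_\tau}\I{\tau<\infty}}=\frac{\P{\tau<\infty}}{1-\theta},
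\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Let $X_{n+j}$ be an inlier and let $t\ge0$. The event $p_j\le t$ implies $N(X_{n+j})+d\le(n+1)t$. By the definition of $\Lambda_d$, it follows that $\P{p_j\le t\mid\D}\le\Lambda_d\,t$. Now $R_j$ is a function of $\D$ and the other test points, and $X_{n+j}$ is independent of these. Conditioning on them in~\eqref{eq:loo} and using Lemma~\ref{lem:max},
\[
  \FDR\le\frac{\alpha m_0}m\,\E{\Lambda_d}\le\frac{\alpha m_0}m\,\gamma(d).
\]

The choice $\theta=3/5$ gives $\gamma(0)\le\frac53\log\frac52+\log\frac53<2.04$. For any $\epsilon>0$ there is a $\theta$ with $\lambda_\theta=1+\epsilon$. From $1-\theta=e^{-\lambda_\theta\theta}\le1/(1+\lambda_\theta\theta)$ we get $\theta\ge\epsilon/(1+\epsilon)$, and so $\log(1/\theta)\le1/\epsilon$. Therefore
\[
  \gamma(d)\le1+\epsilon+e^{-\epsilon d}/\epsilon.
\]
For $d\ge3$, take $\epsilon=2\log(d)/d$. The last term is then $1/(2d\log d)\le\log(d)/d$.

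For the p-values~\eqref{eq:sel}, the same argument applies with $\Lambda_d$ replaced by its maximum over the $M$ models. We have $\max_h\Lambda_d^h\le\lambda_\theta+\sum_h(\Lambda_d^h-\lambda_\theta)_+$, whose mean is at most $1+\epsilon+Me^{-\epsilon d}/\epsilon$. Taking $\epsilon=2\log(Md)/d$ gives the factor $1+3\log(Md)/d$ stated in Section~\ref{sec:fdr}.

(b) Every threshold $t=\alpha R_j/m$ in~\eqref{eq:loo} is at least $k_0/(n+1)$. For such $t$,
\[
  \P{\hat u(X)\le t\mid\D}\le\Lambda_d\Big(t+\frac d{n+1}\Big)\le\Lambda_d\Big(1+\frac d{k_0}\Big)t.
\]
The bound follows as in part (a). The two claims about the infimum follow by taking $d=0$ and $d=\sqrt{k_0\log k_0}$.
\end{proof}

\end{document}
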